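# Leashing the Wild: Sharp Delay Laws for Hogwild!-Style Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Sa, Zhang, Olukotun and Ré showed that a Lipschitz supermartingale which proves convergence of a sequential stochastic algorithm also does so for its lock-free version, provided $HR\xi\tau<1$. Here $H$ and $R$ are Lipschitz constants, $\xi$ is the size of an update, and $\tau$ is the expected delay. We show that only the *mean* update, whose size $\beta$ can be far below $\xi$, has to be charged linearly in the delay. With Euclidean Lipschitz constants, we prove three results: (1) in the original delay model, $\xi\tau$ can be replaced by $O(\beta\tau+\xi\sqrt\tau)$; (2) if updates are bounded and each thread takes a consistent read after its own write, it can be replaced by $O(\beta\tau+\xi\tau^{1/4})$, at the price of a small margin around the target; and (3) the exponents $1$, $1/2$ and $1/4$ are optimal, and the margin cannot be removed. No convexity, gradient structure or differentiability is needed.

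## 1 Introduction

Much of machine learning is done by iterating a random update,

$$x_{t+1}=x_t-\tilde G_t(x_t),\qquad x_t\in\mathbb R^n. \tag{1}$$

Stochastic gradient descent (SGD) is the case $\tilde G_t=\alpha\nabla\tilde f_t$. Rounded, sign-based and power-iteration updates have the same form. Hogwild! [13] parallelizes (1) by letting threads share $x$ without locks, so that each update is computed from a stale value.

For SGD itself, the cost of staleness is well understood. Delay affects only lower-order terms of the rate [2, 3, 10, 11, 14], and the maximum delay can often be replaced by the number of threads [8, 12, 16]. Delayed stochastic approximation has been analyzed as well [15]. These proofs rely on specific structure, usually a smooth potential such as the objective or the squared distance to the solution.

De Sa et al. [6] proved a result of a different kind. It takes *any* Lipschitz supermartingale proof for (1) and returns a rate for the asynchronous version, slower by a factor $(1-\theta)^{-1}$ with $\theta=HR\xi\tau$. The closest later theorem that we know of is by Alistarh, De Sa and Konstantinov [1, Theorem 6.5]. For $P$ threads and a Euclidean constant $R$, it has $\theta=2HR\xi\sqrt{nP\tau_{\max}}$. It also allows a scheduler that sees the samples, which neither [6] nor this paper does. Even when the threads simply take turns, both theorems multiply the whole update, noise included, by the delay.

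We determine the correct dependence on the delay for this kind of theorem.

1. In the model of [6], we obtain $\theta=O(HR(\beta\tau+\xi\sqrt\tau))$, where $\xi^2$ bounds the second moment of an update. The tolerated delay rises from $(HR\xi)^{-1}$ to order $\min\{(HR\beta)^{-1},(HR\xi)^{-2}\}$.
2. We split the delay into a *lag*, caused by the other threads, and a *skew* $\rho\le\tau$, caused by imperfect reads. For bounded updates and a slightly enlarged target, we obtain
$$\theta=O\big(HR(\beta\tau+\xi\rho^{1/2}+\xi\tau^{1/4})\big).$$
This is our main result. Without skew, it tolerates on the order of $\min\{(HR\beta)^{-1},(HR\xi)^{-4}\}$ threads, writing in any order.
3. We give counterexamples showing that none of these exponents can be lowered. If the target is not enlarged, the square root is necessary even without skew.

## 2 Main Result

Throughout, $\|\cdot\|$ is the Euclidean norm, all sets and functions are measurable, and the $\tilde G_t$ are independent copies of a random function $\tilde G$. We split an update into its mean and its noise:

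$$g(x)=\mathbf E[\tilde G(x)],\qquad \tilde N(x)=\tilde G(x)-g(x).$$

The algorithm tries to reach a *success region* $S$. For $r\ge0$, let $T_r$ be the first time $t\ge0$ at which $x_t$ is within distance $r$ of a point of $S$. We will bound $\mathbf E[\min(T_r,T)]$. Dividing such a bound by $T$ bounds the failure probability $\mathbf P(T_r>T)$.

**Definition 1** ([6]). Non-negative functions $W_t(x_t,\dots,x_0)$ form an *$H$-Lipschitz rate supermartingale with horizon $B$* if each is $H$-Lipschitz in its first argument and, for all sequences of points,

$$\mathbf E\big[W_{t+1}(x_t-\tilde G(x_t),x_t,\dots,x_0)\big]\le W_t(x_t,\dots,x_0)\quad\text{for }t<B, \tag{2}$$

$$W_t(x_t,\dots,x_0)\ge t\quad\text{if }t\le B\text{ and }x_s\notin S\text{ for all }s<t. \tag{3}$$

The usual way to build one is to find an $H$-Lipschitz function $U\ge0$ with

$$\mathbf E[U(x-\tilde G(x))]\le U(x)-1\quad\text{for }x\notin S. \tag{4}$$

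Then $W_t=U(x_t)+t$, frozen at the first visit to $S$, satisfies Definition 1 with $B=\infty$.

### 2.1 Modeling Lag and Skew

Let $x_t$ be the shared vector after $t$ writes, and put $x_s=x_0$ for $s<0$. Let $\mathcal F_t$ be a filtration that contains $x_0$ and all reads and samples from steps before $t$.

Fix an integer $\ell\ge0$, the *lag*. We keep a set $O_t$ of $\ell+1$ times, starting from $O_0=\{-\ell,\dots,0\}$. One can think of these as the times just after the latest writes of $\ell+1$ threads. Step $t$ has three stages.

- The scheduler picks an $\mathcal F_t$-measurable *anchor* $a_t\in O_t$. We set $O_{t+1}=(O_t\setminus\{a_t\})\cup\{t+1\}$.
- A vector $\tilde v_t$ is read, with entries $e_i^T\tilde v_t=e_i^Tx_{a_t-\tilde\rho_{i,t}}$. The offsets $\tilde\rho_{i,t}$ are random integers of either sign, with $a_t-\tilde\rho_{i,t}\le t$.
- A sample $\tilde G_t$ is drawn independently of $(\mathcal F_t,\tilde v_t)$, and $x_{t+1}=x_t-\tilde G_t(\tilde v_t)$ is written atomically.

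To control the offsets, fix a partition $\mathcal I$ of the coordinates into blocks. We assume there are non-negative integer random variables $\tilde\rho_+$ and $\tilde\rho_-$ such that, for each sign, block $I$, time $t$ and $k\ge1$,

$$\mathbf P\Big(\max_{i\in I}(\pm\tilde\rho_{i,t})\ge k\ \Big|\ \mathcal F_t\Big)\le\mathbf P(\tilde\rho_\pm\ge k). \tag{5}$$

The *skew* is $\rho=\mathbf E[\tilde\rho_++\tilde\rho_-]$, and the *delay* is $\tau=\ell+\rho$. We write $\|x\|_{\mathcal I}=\sum_{I\in\mathcal I}\|x_I\|$. This is the $1$-norm for singleton blocks and the Euclidean norm for a single block.

The model contains two standard ones.

- With $\ell=0$ and singleton blocks, we have $a_t=t$, and (5) is the delay assumption of [6]. Their worst-case expected delay is our $\tau$.
- With $\rho=0$, there are $\ell+1$ threads, each of which reads the iterate produced by its own last write, as in [12]. The order of the writes may depend on the past, and individual delays are unbounded.

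### 2.2 Convergence Rates for Asynchronous Algorithms

We measure the mean and the noise separately.

**Definition 2.** The updates are *$(\beta,\sigma)$-bounded* if $\|g(x)\|_{\mathcal I}\le\beta$ and $\mathbf E\|\tilde N(x)\|^2\le\sigma^2$ for all $x$. They are *$R$-Lipschitz in expectation* if, for all $u$ and $v$,

$$\mathbf E\|\tilde G(u)-\tilde G(v)\|\le R\|u-v\|. \tag{6}$$

If $\mathbf E\|\tilde G(x)\|^2\le\xi^2$, we can take $\sigma\le\xi$. We can also take $\beta\le\xi$ when there is a single block, or when updates have one nonzero entry as in [6].

Our first theorem leaves the success region unchanged.

**Theorem 1.** *Let $W$ be an $H$-Lipschitz rate supermartingale with horizon $B$. Assume one of the following.*

*(a) $\mathbf E\|\tilde G(u)-\tilde G(v)\|\le R\|u-v\|_1$ and $\mathbf E\|\tilde G(u)\|_1\le\xi$ for all $u,v$. Put $\theta=HR\xi\tau$.*

*(b) The updates are $(\beta,\sigma)$-bounded and satisfy (6). Put $\theta=HR(\beta\tau+\sigma\sqrt{5\tau})$.*

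*If $\theta<1$, then for every $T\le B$ the asynchronous algorithm satisfies*

$$\mathbf E[\min(T_0,T)]\le\frac{\mathbf E[W_0(x_0)]}{1-\theta}.$$

Part (a) contains Theorem 1 of [6], and part (b) is the square-root law. Converting a $1$-norm constant $R$ into a Euclidean one can cost a factor $\sqrt n$. The next theorem softens this cost, because its $R$ concerns only the mean update. It also goes below the square root.

**Theorem 2.** *Let $W$ be an $H$-Lipschitz rate supermartingale with horizon $B$. Assume that the updates are $(\beta,\sigma)$-bounded and that, for all $u$ and $v$,*

$$\|g(u)-g(v)\|\le R\|u-v\|,\qquad \mathbf E\|\tilde N(u)-\tilde N(v)\|^2\le\Gamma\|u-v\|.$$

*Let $D=2\beta\tau+\sigma\sqrt{5\tau}$. For any $\delta>0$, put $r=\beta\ell+\delta$ and*

$$\theta=HR\big(\beta\tau+2\sigma\sqrt\rho+\delta\big)+\frac{H\Gamma}{2}\Big(1+\frac D\delta\Big).$$

*If $\theta<1$, then for every $T\le B$ the asynchronous algorithm satisfies*

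$$\mathbf E[\min(T_r,T)]\le\frac{\mathbf E[W_0(x_0)]+H\beta\ell}{1-\theta}. \tag{7}$$

The margin always satisfies $r\le\theta/(HR)$. In the convex application below, it is at most a quarter of the radius of $S$. Choosing $\delta$ well gives explicit laws.

**Corollary 1.** *Let $W$ be as above, let the updates be $(\beta,\sigma)$-bounded with $\sigma>0$, and let $\tau\ge1$. In each of the following cases, (7) holds whenever $\theta<1$.*

*(a) If (6) holds and $\|\tilde G(x)\|\le\xi$ always, take*

$$\theta=HR\big(2\beta\tau+2\xi\sqrt\rho+6\xi\tau^{1/4}\big),\qquad r=2\beta\tau+3\xi\tau^{1/4}.$$

*(b) If $\mathbf E\|\tilde G(u)-\tilde G(v)\|^2\le R^2\|u-v\|^2$ for all $u,v$, and $R\tau\le1$, take*

$$\theta=HR\big(4\beta\tau+2\sigma\sqrt\rho+12\sigma\big),\qquad r=2\beta\tau+4\sigma.$$

Case (a) allows discontinuous samples, such as rounded ones. In case (b), the charge for the noise does not grow with the lag at all.

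We sketch the argument here and give full proofs in the appendix. It uses two auxiliary sequences. The first is

$$z_t=x_t-\sum_{s\in O_t\setminus\{t\}}g(x_s). \tag{8}$$

The usual virtual iterate [11, 12, 14] applies the pending updates in full, so their noise moves it about $\sigma\sqrt\ell$ away from $x_t$. Ours applies only their means and stays within $\beta\ell$ of $x_t$. When $\rho=0$, it obeys $z_{t+1}=z_t-g(x_t)-\tilde N_t(\tilde v_t)$, in which only the noise is stale.

Stale noise is an error of mean zero, but a function $W$ that is merely Lipschitz cannot exploit this directly. We therefore evaluate $W$ on a second sequence $y_t$. It runs the *sequential* algorithm on the same samples, and is pulled back whenever it gets farther than $\delta$ from $z_t$, as if on a leash. A mean-zero error of variance $s^2$ adds at most $s^2/(2\delta)$ to the expected total pull. The slack in the leash costs $R\delta$ per step. In case (a), the noise makes $s^2$ of order $R\xi^2\sqrt\tau$, and the two costs balance at $\delta\approx\xi\tau^{1/4}$.

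Several ingredients have precedents. Separating mean from noise in the staleness is standard for SGD [2, 10, 14], and Theorem 1(b) carries that idea over to adaptive, unbounded, entrywise delays. Equation (8) is a discrete analogue of a model transformation for delay equations [7]. The leash is a pathwise version of smoothing a Lyapunov function by inf-convolution [4, 5], and it resembles control with a guide [9].

## 3 Applications

We now apply Theorem 2 to settings like those of [6]. For plain SGD with bounded delays or consistent reads, the specialized analyses cited in Section 1 can be sharper than these corollaries.

### 3.1 Convex Case, Full Precision

Let $f$ be convex with minimizer $x^*$. Let $S=\{x:\|x-x^*\|^2\le\epsilon\}$, and fix $x_0\notin S$. Assume that $f$ is $c$-strongly convex on the ball of radius $\|x_0-x^*\|$ around $x^*$, that $\nabla f$ is $L$-Lipschitz, and that $\|\nabla f\|_{\mathcal I}\le M_0$. We use $\tilde G=\alpha\nabla\tilde f$, with unbiased samples satisfying

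$$\|\nabla\tilde f(x)\|\le M,\qquad \mathbf E\|\nabla\tilde f(u)-\nabla\tilde f(v)\|\le L'\|u-v\|.$$

**Corollary 2.** *Let $\tau>0$, and set*

$$Z=LM_0\tau+2LM\sqrt\rho+L'M+2\sqrt{LL'M\big(2M_0\tau+M\sqrt{5\tau}\big)},\qquad \alpha=\frac{c\epsilon}{M^2+4Z\sqrt\epsilon}.$$

*The expected time until asynchronous SGD satisfies $\|x_t-x^*\|^2\le2\epsilon$ is at most*

$$\frac{3(M^2+4Z\sqrt\epsilon)}{c^2\epsilon}\log\frac{e\|x_0-x^*\|^2}{\epsilon}.$$

Up to constants, $Z$ replaces the term $LM\tau$ in [6, Corollary 1]. To compare the two, suppose each sample has one nonzero entry, in a position independent of $x$, and is Lipschitz in expectation with $1$-norm constant $L$, as assumed there. Then $\|\nabla f(u)-\nabla f(v)\|_1\le L\|u-v\|_1$. The spectral norm of a symmetric matrix is at most its induced $1$-norm, so after mollifying $f$ we see that $\nabla f$ is $L$-Lipschitz. Taking $L'=L\sqrt n$ gives

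$$Z\le L\big(3M_0\tau+5M\sqrt\tau+2M\sqrt n\big).$$

Thus $\tau$ multiplies only the size of the true gradient, and the dimension appears only in a term that is free of the delay.

### 3.2 Convex Case, Rounded Updates

Suppose again that each sample has one nonzero entry, in a position independent of $x$. As in the Buckwild! algorithm of [6], round that entry of the update by

$$\tilde Q(s)=q\lfloor s/q+\tilde\omega\rfloor,\qquad q=\alpha\kappa M,$$

where $\tilde\omega$ is independent and uniform on $[0,1)$.

This map is unbiased and non-decreasing, so $\mathbf E|\tilde Q(s)-\tilde Q(s')|=|s-s'|$. Also $|\tilde Q(s)|\le|s|+q$. Rounding therefore preserves the mean update and the constant $L'$. Corollary 2 holds with $(1+\kappa)M$ in place of $M$.

### 3.3 Non-Convex Case, Progress over Windows

For non-convex problems, one can often prove progress only over a window of steps. A standard telescoping argument turns such a guarantee into a rate supermartingale. The result is Lipschitz but need not be smooth, which is enough for our theorems.

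**Lemma 1.** *Assume (6), and let $\phi\ge0$ be $1$-Lipschitz. Let $\tilde k\in\{0,\dots,m\}$ be random and independent of the samples. Suppose that the sequential algorithm satisfies $\mathbf E[\phi(x_{\tilde k})]\le\phi(x_0)-\gamma$ from every $x_0\notin S$, where $\gamma>0$. Then some $H$-Lipschitz $U\ge0$ satisfies (4), with*

$$H=\frac{me^{Rm}}{\gamma},\qquad U(x_0)\le\frac m\gamma\max_{j<m}\mathbf E[\phi(x_j)].$$

## 4 Lower Bounds

To show that the conditions above cannot be relaxed, we exhibit parameters for which no rate is possible.

**Definition 3.** The parameters $(H,R,\beta,\xi,\ell,\rho)$ are *$r$-unsafe* if there is a $w<\infty$ such that, for every $T$, some algorithm with a single block has the following properties.

- It satisfies (6), $\|g\|\le\beta$ and $\|\tilde G\|\le\xi$.
- It has an $H$-Lipschitz rate supermartingale with $B=\infty$ and $W_0(x_0)\le w$.
- Under some deterministic schedule with lag $\ell$ and skew $\rho$, it has $\mathbf P(T_r>T)\ge1/2$.

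**Theorem 3.** *There is a universal constant $C$ such that the following hold for every $\eta\in(0,1]$. In (ii)–(iv), $\tau$ is any integer that is sufficiently large in terms of $\eta$.*

*(i) Let $\ell,\rho\ge0$ be integers with $\tau\ge1$, and let $A>0$. Some parameters with $HR\beta\tau=1+\eta$ are $A/(HR)$-unsafe, even for deterministic updates.*

*(ii) Some parameters with $\ell=0$, $HR\beta\tau\le C\eta$ and $HR\xi\sqrt\rho\le C$ are $r$-unsafe for every $r$.*

*(iii) Some parameters with $\rho=0$, $HR\beta\tau\le C\eta$ and $HR\xi\tau^{1/4}\le C/\sqrt\eta$ are $r$-unsafe for every $r$.*

*(iv) Some parameters with $\rho=0$, $\beta=0$ and $HR\xi\sqrt\tau\le C$ are $0$-unsafe.*

Part (i) shows that the term $\beta\tau$ in Theorem 1(b) is sharp, including its constant. Fixing a small $\eta$ and letting $\tau\to\infty$ in (ii) and (iii) shows that neither $\sqrt\rho$ nor $\tau^{1/4}$ in Corollary 1(a) can be replaced by a function of smaller order, whatever the constants. Part (iv) shows that the square root in Theorem 1(b) is needed even without skew. Hence the fourth-root law is false without a margin.

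These examples are not gradient methods. In (ii)–(iv) they write up to three entries per step, and their dimension grows with $T$. They limit general dimension-free theorems, and do not rule out better bounds for a particular algorithm.

## 5 Conclusion

When a sequential martingale proof is transferred to an asynchronous algorithm with bounded updates, the mean update is charged linearly in the delay. The noise is charged as the square root of the skew plus the fourth root of the delay. All three exponents are optimal. The gain over the linear law is largest when the mean update is uniformly small compared with the noise. We leave open whether the fourth-root term is needed in a fixed dimension.

## A Proof of Theorem 1

Let $\zeta\le T$ be a stopping time of $(\mathcal F_t)$. We assume $\mathbf E\zeta>0$, since otherwise the bounds we seek on $\mathbf E\zeta$ are trivial. For non-negative random variables $Y_t$, write

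$$\langle Y_t\rangle=\frac1{\mathbf E\zeta}\,\mathbf E\sum_{t<\zeta}Y_t.$$

This is an expectation over pairs (outcome, time), so the inequalities of Jensen and Minkowski apply to it.

**Lemma 2.** *Let $d_s$, $s\ge0$, be $\mathcal F_{s+1}$-measurable vectors. Put $X_s=\sum_{0\le j<s}d_j$ for $s\in\mathbb Z$, and let $\tilde X_t$ have entries $e_i^TX_{a_t-\tilde\rho_{i,t}}$.*

*(a) If $\mathbf E[\|d_s\|_{\mathcal I}\mid\mathcal F_s]\le b$, then*
$$\langle\|X_t-X_{a_t}\|_{\mathcal I}\rangle\le b\ell,\qquad\langle\|\tilde X_t-X_{a_t}\|_{\mathcal I}\rangle\le b\rho.$$

*(b) If $\mathbf E[d_s\mid\mathcal F_s]=0$ and $\mathbf E[\|d_s\|^2\mid\mathcal F_s]\le\sigma^2$, then*
$$\langle\|X_t-X_{a_t}\|^2\rangle\le\sigma^2\ell,\qquad\langle\|\tilde X_t-X_{a_t}\|^2\rangle\le4\sigma^2\rho.$$

*Proof.* Replace $d_s$ by $d_s\mathbf 1\{s<\zeta\}$. This preserves the hypotheses and changes none of the displayed quantities at times $t<\zeta$. Now $\mathbf E\sum_s\|d_s\|_{\mathcal I}\le b\,\mathbf E\zeta$ in case (a), and $\mathbf E\sum_s\|d_s\|^2\le\sigma^2\mathbf E\zeta$ in case (b). It suffices to bound sums over all $t<T$.

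*The lag.* In case (b), let $\Psi_t=\sum_{j\in O_t}\|X_t-X_j\|^2$. Then $\Psi_0=0$ and

$$\Psi_{t+1}=\sum_{j\in O_t\setminus\{a_t\}}\|X_t+d_t-X_j\|^2.$$

The index set is $\mathcal F_t$-measurable and has $\ell$ elements, so

$$\mathbf E[\Psi_{t+1}\mid\mathcal F_t]=\Psi_t-\|X_t-X_{a_t}\|^2+\ell\,\mathbf E[\|d_t\|^2\mid\mathcal F_t].$$

Summing over $t<T$ and using $\Psi_T\ge0$ gives the first bound. In case (a), use $\|\cdot\|_{\mathcal I}$ in place of $\|\cdot\|^2$. The triangle inequality gives the same relation with "$\le$".

*The skew.* For a block $I$ and integers $s$ and $K\ge0$, define

$$Y_I^\pm(s,K)=\Big(\sum_{i\in I}\max_{0\le k\le K}|e_i^T(X_{s\mp k}-X_s)|^2\Big)^{1/2}.$$

Let $K^\pm=\max(0,\max_{i\in I}\pm\tilde\rho_{i,t})$. For $p\in\{1,2\}$,

$$\|(\tilde X_t-X_{a_t})_I\|^p\le Y_I^+(a_t,K^+)^p+Y_I^-(a_t,K^-)^p.$$

This remains true if the maxima are restricted to time indices at most $t$. The restricted quantities are $\mathcal F_t$-measurable, non-decreasing functions of $K$, so the stochastic domination (5) applies to them. After applying it, we drop the restriction. No anchor is used twice, so

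$$\mathbf E\sum_{t<T}\|(\tilde X_t-X_{a_t})_I\|^p\le\sum_\pm\sum_{K\ge0}\mathbf P(\tilde\rho_\pm=K)\sum_{s\in\mathbb Z}\mathbf E\,Y_I^\pm(s,K)^p. \tag{9}$$

Each $Y_I^\pm(s,K)$ involves a fixed window of $K$ increments. For a given sign and $K$, each increment lies in $K$ such windows.

In case (a), $Y_I^\pm(s,K)$ is at most the sum of $\|(d_j)_I\|$ over its window. Summing (9) over blocks with $p=1$ gives the claim.

In case (b), we show that $\mathbf E\,Y_I^\pm(s,K)^2$ is at most $4$ times the sum of $\mathbf E\|(d_j)_I\|^2$ over the window. For $Y^-$ this is Doob's inequality in each coordinate. For $Y^+$, take real martingale differences $\eta_1,\dots,\eta_K$, and let $u_j=\max_{0\le k\le j}(\eta_{k+1}+\dots+\eta_j)$. Then $u_j=(u_{j-1}+\eta_j)_+$, so $\mathbf Eu_K^2\le\sum_j\mathbf E\eta_j^2$. Applying this to both $\eta$ and $-\eta$ gives the bound with constant $2$. Summing (9) over blocks with $p=2$ finishes the proof. ∎

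For $(\beta,\sigma)$-bounded updates, apply Lemma 2(a) to $d_s=g(\tilde v_s)$ and Lemma 2(b) to $d_s=\tilde N_s(\tilde v_s)$. Since $\|\cdot\|\le\|\cdot\|_{\mathcal I}$, we get

$$\langle\|\tilde v_t-x_{a_t}\|\rangle\le\beta\rho+2\sigma\sqrt\rho. \tag{10}$$

Since $\sqrt\ell+2\sqrt\rho\le\sqrt{5\tau}$, we also get non-negative $P_t$ and $Q_t$ with

$$\|\tilde v_t-x_t\|\le P_t+Q_t,\qquad\langle P_t\rangle\le\beta\tau,\qquad\langle Q_t^2\rangle\le5\sigma^2\tau. \tag{11}$$

*Proof of Theorem 1.* Let $\zeta=\min(T_0,T)$, and write $W_t$ for $W_t(x_t,\dots,x_0)$. Put $p=1$ in case (a) and $p=2$ in case (b). Compare $x_{t+1}$ with $x_t-\tilde G_t(x_t)$. By (2) and the Lipschitz conditions,

$$\mathbf E[W_{t+1}\mid\mathcal F_t,\tilde v_t]\le W_t+HR\|\tilde v_t-x_t\|_p.$$

Summing over $t<\zeta$ and using (3) gives

$$\mathbf E\zeta\le\mathbf EW_\zeta\le\mathbf EW_0+HR\,\langle\|\tilde v_t-x_t\|_p\rangle\,\mathbf E\zeta.$$

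In case (b), the average is at most $\beta\tau+\sigma\sqrt{5\tau}$ by (11). In case (a), note that (5) for any partition implies (5) for singletons. Lemma 2(a) with $d_s=\tilde G_s(\tilde v_s)$ then bounds the average by $\xi\tau$. In both cases $\mathbf E\zeta\le\mathbf EW_0+\theta\,\mathbf E\zeta$. ∎

## B Proof of Theorem 2

*The virtual iterate.* Define $z_t$ by (8). Since $t\in O_t$, the sum there has $\ell$ terms, and so $\|z_t-x_t\|\le\beta\ell$. Since $O_{t+1}\setminus\{t+1\}=O_t\setminus\{a_t\}$,

$$z_{t+1}=z_t-\tilde G_t(\tilde v_t)+g(x_{a_t})-g(x_t). \tag{12}$$

*The leash.* Let $y_0=z_0$ and $\hat y_{t+1}=y_t-\tilde G_t(y_t)$. Let $y_{t+1}$ be the projection of $\hat y_{t+1}$ onto the closed ball of radius $\delta$ around $z_{t+1}$. Then $y_t$ is $\mathcal F_t$-measurable, and $\|y_t-x_t\|\le r$ always.

Put $w_t=y_t-z_t$ and $\hat w_{t+1}=\hat y_{t+1}-z_{t+1}$. By (12), $\hat w_{t+1}=w_t+b_t+\chi_t$, where

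$$b_t=\big(g(x_t)-g(y_t)\big)+\big(g(\tilde v_t)-g(x_{a_t})\big),\qquad \chi_t=\tilde N_t(\tilde v_t)-\tilde N_t(y_t).$$

Given $(\mathcal F_t,\tilde v_t)$, the vector $b_t$ is fixed and $\chi_t$ has mean zero.

*The potential.* Let $\Phi(w)=\|w\|^2/(2\delta)$ for $\|w\|\le\delta$, and $\Phi(w)=\|w\|-\delta/2$ otherwise. This function is $1$-Lipschitz and is at most $\|w\|^2/(2\delta)$ everywhere. The definition of the projection gives

$$\Phi(\hat w_{t+1})=\Phi(w_{t+1})+\|y_{t+1}-\hat y_{t+1}\|. \tag{13}$$

Define $V_t=W_t(y_t,\dots,y_0)+H\Phi(w_t)$. By (13) and the Lipschitz continuity of $W$,

$$
\begin{aligned}
V_{t+1}&\le W_{t+1}(\hat y_{t+1},y_t,\dots,y_0)+H\Phi(\hat w_{t+1})\\
&\le W_{t+1}(\hat y_{t+1},y_t,\dots,y_0)+H\|b_t\|+\frac H{2\delta}\|w_t+\chi_t\|^2.
\end{aligned}
$$

Inequality (2) holds for every sequence, so it applies to $y_t,\dots,y_0$. Also $\Phi(w_t)=\|w_t\|^2/(2\delta)$, because $\|w_t\|\le\delta$. Therefore

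$$\mathbf E[V_{t+1}\mid\mathcal F_t,\tilde v_t]\le V_t+H\|b_t\|+\frac H{2\delta}\mathbf E[\|\chi_t\|^2\mid\mathcal F_t,\tilde v_t]. \tag{14}$$

*Stopping.* Let $\zeta=\min(T_r,T)$. For $t<\zeta$ we have $y_t\notin S$, because $\|y_t-x_t\|\le r$. Hence $V_\zeta\ge\zeta$ by (3). At time zero, $V_0=W_0(z_0)\le W_0(x_0)+H\beta\ell$. By (10),

$$\langle\|b_t\|\rangle\le R\big(r+\beta\rho+2\sigma\sqrt\rho\big)=R\big(\beta\tau+2\sigma\sqrt\rho+\delta\big).$$

Summing (14) over $t<\zeta$ now gives

$$\mathbf E\zeta\le\mathbf E[W_0(x_0)]+H\beta\ell+H\Big(R\big(\beta\tau+2\sigma\sqrt\rho+\delta\big)+\frac{\langle\|\chi_t\|^2\rangle}{2\delta}\Big)\mathbf E\zeta. \tag{15}$$

So far we have not used the hypothesis involving $\Gamma$. Together with (11), it gives

$$\langle\|\chi_t\|^2\rangle\le\Gamma\langle\|\tilde v_t-y_t\|\rangle\le\Gamma\big(r+\beta\tau+\sigma\sqrt{5\tau}\big)\le\Gamma(\delta+D).$$

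Substituting this in (15) and rearranging proves (7). ∎

*Proof of Corollary 1.* In both cases $g$ is $R$-Lipschitz, by Jensen's inequality. Increasing $r$, or increasing $\theta$ within $[0,1)$, only weakens (7).

(a) We may take $\sigma=\xi$. We may also take $\Gamma=2\xi R$, because

$$\mathbf E\|\tilde N(u)-\tilde N(v)\|^2\le\mathbf E\|\tilde G(u)-\tilde G(v)\|^2\le2\xi R\|u-v\|.$$

With $\delta=\sqrt{\xi D}$, Theorem 2 has $\theta=HR(\beta\tau+2\xi\sqrt\rho+\xi+2\delta)$. The stated $\theta$ and $r$ follow from $\tau\ge1$ and

$$2\delta\le2\sqrt{2\xi\beta\tau}+2\xi(5\tau)^{1/4}\le\beta\tau+2\xi+3\xi\tau^{1/4}.$$

(b) Take $\delta=\beta\tau+4\sigma$. By (11),

$$\mathbf E[\|\chi_t\|^2\mid\mathcal F_t,\tilde v_t]^{1/2}\le\min\big(2\sigma,\,R\|\tilde v_t-y_t\|\big)\le R\delta+RQ_t+\sqrt{2\sigma R(P_t+\beta\ell)}.$$

Minkowski's inequality and $R\le R\tau\le1$ give

$$\langle\|\chi_t\|^2\rangle^{1/2}\le R\delta+R\sigma\sqrt{5\tau}+2\sqrt{R\sigma\beta\tau}\le\sqrt R\,\big(\delta+\sqrt5\,\sigma+\sigma+\beta\tau\big)\le2\sqrt R\,\delta.$$

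The coefficient of $\mathbf E\zeta$ on the right of (15) is thus at most $HR(\beta\tau+2\sigma\sqrt\rho+3\delta)$, which is the stated $\theta$. ∎

## C Proofs for the Applications

*Proof of Corollary 2.* We adapt the piecewise logarithm of [6]. Let $d_0=\|x_0-x^*\|$, and define

$$h(s)=\max\{\epsilon,\min(s,d_0\sqrt s)\},\qquad\psi(s)=\int_0^s\frac{du}{h(u)},\qquad U(x)=\frac{\psi(\|x-x^*\|^2)}{\alpha c}.$$

Suppose $s=\|x-x^*\|^2>\epsilon$. Strong convexity on the ball, and convexity along rays outside it, give $(x-x^*)^T\nabla f(x)\ge c\,h(s)$. Since $\alpha M^2\le c\epsilon\le c\,h(s)$,

$$\mathbf E\|x-\tilde G(x)-x^*\|^2\le s-2\alpha c\,h(s)+\alpha^2M^2\le s-\alpha c\,h(s).$$

The function $\psi$ is concave with derivative $1/h$, so (4) follows. Since $2\sqrt s/h(s)\le2/\sqrt\epsilon$ for all $s$, we can take $H=2/(\alpha c\sqrt\epsilon)$. Also $U(x_0)=\log(ed_0^2/\epsilon)/(\alpha c)$.

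Apply Theorem 2 with

$$R=\alpha L,\quad\beta=\alpha M_0,\quad\sigma=\alpha M,\quad\Gamma=2\alpha^2ML',\quad\delta=\sqrt{\Gamma D/(2R)}.$$

Then $\theta=H\alpha^2Z\le1/2$. Since $c\le L$, we have $r\le\theta/(HR)\le\sqrt\epsilon/4$ and $H\beta\ell\le\theta/R\le1/(2\alpha c)$. Every point within distance $r$ of $S$ therefore satisfies $\|x-x^*\|^2\le2\epsilon$. Letting $T\to\infty$ in (7) gives

$$\mathbf ET_r\le\frac{2\log(ed_0^2/\epsilon)+1}{\alpha c}\le\frac{3\log(ed_0^2/\epsilon)}{\alpha c}.\qquad∎$$

*Proof of Lemma 1.* Let $\mathcal P\phi(x)=\mathbf E[\phi(x-\tilde G(x))]$. By (6), $\mathcal P$ multiplies Lipschitz constants by at most $1+R$. Define

$$U=\frac1\gamma\sum_{j<m}\mathbf P(\tilde k>j)\,\mathcal P^j\phi.$$

This function is non-negative and satisfies the two stated bounds. By telescoping, $\mathcal PU-U=(\mathbf E[\mathcal P^{\tilde k}\phi]-\phi)/\gamma$, which is at most $-1$ outside $S$. ∎

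## D Proof of Theorem 3

A constant delay $\tau=\ell+\rho$ fits our model with $a_t=t-\ell$ and $\tilde\rho_{i,t}=\rho$. We use it in every part except (ii).

### D.1 Part (i)

Identify $\mathbb R^2$ with $\mathbb C$. Let $S$ be the closed unit disc, and let $\pi$ be the projection onto it. For small $\beta>0$, choose $\omega\in\mathbb C$ with

$$|\omega|=\beta,\qquad\operatorname{Re}\omega=\beta^2\Big(\frac12+\frac\tau{1+\eta}\Big).$$

Let $\tilde G(x)=\omega\pi(x)$, so that $R=\xi=\beta$. For $|x|>1$,

$$|x-\tilde G(x)|=\big||x|-\omega\big|\le|x|-\operatorname{Re}\omega+\frac{\beta^2}2=|x|-\frac{\beta^2\tau}{1+\eta}.$$

Hence $U(x)=H|x|$ satisfies (4) with $H=(1+\eta)/(\beta^2\tau)$, and $HR\beta\tau=1+\eta$.

In the asynchronous run, let $t\ge\tau$ and $v=x_{t-\tau}$. Every step has length at most $\beta$, so $x_t=v-\tau\omega\pi(v)+E$ with $|E|\le\beta^2\tau^2$. If $|v|\ge1$, it follows that

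$$|x_{t+1}|^2-|x_t|^2\ge\beta^2\Big(1+2\tau-|v|\Big(1+\frac{2\tau}{1+\eta}\Big)-2\beta\tau^2\Big).$$

Define $d>0$ by $1+4d=(1+2\tau)/(1+2\tau/(1+\eta))$, and take $\beta\le d/(2\tau^2)$. Then the right side is non-negative whenever $1\le|v|\le1+3d$.

Start from $|x_0|=1+3d$. We claim that $|x_t|\ge1+2d-\beta$ for all $t$. If $|x_t|\ge1+2d$, as it is for all $t\le\tau$, one step cannot violate the claim. Otherwise, by induction, $|v|\in[1,1+3d]$, so the modulus does not decrease.

The run therefore stays farther than $d$ from $S$ forever. Since $d$ does not depend on $\beta$, we have $A/(HR)\le A\beta\tau\le d$ for small $\beta$. ∎

### D.2 A Set That Only the Asynchronous Run Can Follow

For the remaining parts, we construct a set $\mathcal B$ that contains everything the asynchronous run reads, although the sequential run keeps leaving it. Fix $T$, and put

$$h=\lfloor\tau/8\rfloor\ge1,\qquad m=16h,\qquad N=(T+3m)^2.$$

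Note that $8h\le\tau\le m$. We will use a radius $\lambda\le\sqrt h/2$.

*A clock made of noise.* The *clock* is a vector $p\in\mathbb R^N$. Each update adds a uniform sign to a uniformly chosen entry, regardless of what was read.

Let $\Sigma_s$ be the set of vectors with exactly $s$ entries equal to $\pm1$ and the others zero. Let $\nu(p)$ count the entries with $|p_i|\ge1/2$. Counting mismatched coordinates shows that

$$\operatorname{dist}(\Sigma_s,\Sigma_{s'})\ge\sqrt{|s-s'|},\qquad\operatorname{dist}(p,\Sigma_s)<\lambda\ \Longrightarrow\ |\nu(p)-s|<4\lambda^2\le h. \tag{16}$$

We build two systems on the clock. Both have mean update zero.

**System A.** The state is $u=p$. We take $\lambda=\sqrt h/2$, and $\mathcal B$ is the union of the $\Sigma_s$ over the multiples $s\le T$ of $8h$. At step $t$, the schedule reads the iterate from time $8h\lfloor t/(8h)\rfloor$. This is allowed with $\ell=0$ and $\rho=\tau$.

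**System B.** The state is $u=(p,q)$, where $q$ has one entry $q_j$ for each integer $0\le j\le T/(8h)$. Choose $R_0\in[64h^{-3/2},h^{-1/2}]$, and put $\lambda=\sqrt{R_0h^{3/2}}/8$. Then $1\le\lambda\le\sqrt h/2$. Define

$$A_j=\bigcup_{h\le s-8hj<5h}\Sigma_s,\qquad b_j(p)=\big(\sqrt h-\operatorname{dist}(p,A_j)\big)_+.$$

By (16), distinct sets $A_j$ are more than $2\sqrt h$ apart. So at most one $b_j(p)$ is nonzero, and $\sum_j|b_j(p)-b_j(p')|\le\|p-p'\|$.

Besides moving the clock, an update independently draws a uniform sign and a uniform $\tilde\omega\in[0,1]$. It adds the sign to $q_j$ if $\tilde\omega<R_0b_j(p)$, where $p$ is the clock value that was read. This satisfies (6) with constant $R_0$. Let

$$\mathcal B=\big\{(p,q):\ p\in\Sigma_s\text{ and }q_{\lfloor s/(8h)\rfloor}=0\text{ for some }s\le T\big\}.$$

The schedule has constant delay $\tau$, with $\ell=\tau$ and $\rho=0$.

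**Lemma 3.** *In either system, let $\psi(u)=\min(\operatorname{dist}(u,\mathcal B),\lambda)$.*

*(a) With probability at least $1/2$, the asynchronous run from $u_0=0$ reads only points of $\mathcal B$ up to time $T$. In System B, on the same event, $u_t\in\mathcal B$ for all $t\le T$.*

*(b) From every starting point, the sequential run satisfies $\sum_{k<m}\mathbf E[\psi(u_k)]\ge m\lambda/64$.*

*Proof.* (a) With probability at least $1-T^2/(2N)\ge1/2$, the first $T$ clock updates use distinct entries. The clock at time $t$ then lies in $\Sigma_t$ for all $t\le T$. This settles System A.

In System B, (16) shows that $b_j$ vanishes on $\Sigma_s$ for $s\le8hj$. So step $t$ can change $q_j$ only if $t>8hj+\tau\ge8h(j+1)$. Hence $q_{\lfloor t/(8h)\rfloor}$ is still zero at time $t$.

(b) Call a time $k<m$ *far* if $\operatorname{dist}(u_k,\mathcal B)\ge\lambda$. It suffices to show that the expected number of far times is at least $h/4=m/64$. Write $p^{(k)}$ for the clock at time $k$, and $\nu_k=\nu(p^{(k)})$.

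If $\nu_0>T+h+m$, then $\nu_k>T+h$ for all $k<m$, and every time is far by (16).

Otherwise, with probability at least $1-m(T+3m)/N\ge1/2$, the first $m$ clock updates use distinct entries whose initial magnitude is below $1/2$. Then $\nu_k=\nu_0+k$. Condition on any such clock path. We show that the conditional expected number of far times is at least $h/2$.

In System A, time $k$ is far unless $\nu_k$ differs from a multiple of $8h$ by less than $h$. So at least $12h$ times are far.

In System B, the values $\nu_k$ cover a full interval $[8hj,8h(j+1))$ for some $j\ge0$. Consider the $2h$ *early* times with $\nu_k-8hj\in[2h,4h)$, and the $2h$ *late* times with $\nu_k-8hj\in[4h,6h)$. If at least $h$ early times are far, we are done.

Otherwise, at $h$ or more early times, $p^{(k)}$ is at distance less than $\lambda$ from some $\Sigma_s$ with $s\le T$. By (16), $h<s-8hj<5h$. Thus the entry $q_j$ exists, $\Sigma_s\subset A_j$, and $b_j(p^{(k)})\ge\sqrt h/2$ at those times.

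Fix a late time, and let $J$ be the number of signs added to $q_j$ before it. Given the clock path, $J$ is a sum of independent Bernoulli variables with mean at least $R_0h^{3/2}/2=32\lambda^2\ge32$. By Chebyshev's inequality, $J\ge16\lambda^2$ with probability at least $1/2$.

A sum of $J$ independent signs takes any one value with probability at most $J^{-1/2}$, and its values are spaced $2$ apart. So, given $J\ge16\lambda^2$, the probability that $|q_j|<\lambda$ is at most $\lceil\lambda\rceil/(4\lambda)\le1/2$, whatever the initial value of $q_j$.

By (16), a late time is far unless $|q_j|<\lambda$. Each of the $2h$ late times is therefore far with probability at least $1/4$. ∎

### D.3 Parts (ii)–(iv)

*Parts (ii) and (iii).* Use System A for (ii) and System B for (iii). In both cases put $R_0=\eta/(2m)$, which is admissible in System B once $\tau$ is large.

Append a coordinate $c$ to the state. Each update subtracts $R_0\psi(u)$ from it, where $u$ is the value that was read. Let $S=\{c\le0\}$. The resulting algorithm has parameters

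$$R=2R_0=\eta/m,\qquad\beta=R_0\lambda\le1,\qquad\xi=2.$$

Let $\phi=(c+m\beta)_+$. In $m$ steps, $c$ falls by at most $m\beta$. So from any point outside $S$, Lemma 3(b) shows that $m$ sequential steps lower $\phi$ by at least $\gamma=m\beta/64$ in expectation. Moreover, $\phi$ never increases. Lemma 1 with $\tilde k=m$ gives a rate supermartingale with

$$H=64e/\beta,\qquad W_0(x_0)\le64\,\phi(x_0)/\beta.$$

Given $r$, start from $u=0$ and $c=r+1$. Neither the parameters nor the bound on $W_0$ depends on $T$. By Lemma 3(a), with probability at least $1/2$ the coordinate $c$ does not move up to time $T$. So the parameters are $r$-unsafe.

Finally,

$$HR\beta\tau\le64e\,\eta,\qquad HR\xi=256e/\lambda.$$

In System A, $\lambda\ge\sqrt\tau/8$, which proves (ii). In System B, $\lambda=(\eta\sqrt h/32)^{1/2}/8\ge\sqrt\eta\,\tau^{1/4}/91$, which proves (iii).

*Part (iv).* Use System B with no extra coordinate, and take $R=R_0=64h^{-3/2}$. Then $\lambda=1$, $\beta=0$ and $\xi=2$. For large $\tau$, this $R_0$ is admissible and $Rm\le1$.

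Let $S=\{\psi\ge1/128\}$ and $\phi=1-\psi$. Let $\tilde k$ be uniform on $\{0,\dots,m-1\}$. For $u_0\notin S$, Lemma 3(b) gives

$$\mathbf E[\phi(u_{\tilde k})]\le1-\frac1{64}\le\phi(u_0)-\frac1{128}.$$

Lemma 1 gives a rate supermartingale with $H=128em$ and $W_0\le128m$. Since $\tau\le m=16h$, the product $HR\xi\sqrt\tau$ is at most a universal constant.

By Lemma 3(a), with probability at least $1/2$ the asynchronous run from $0$ stays in $\mathcal B$ up to time $T$. Since $\mathcal B$ is disjoint from $S$, the parameters are $0$-unsafe. ∎
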